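\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tran}{\mathsf{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\ii}{\mathrm{i}}

\title{Exact and Sharply Adaptive Confidence Regions of\\ Singular Subspaces under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study confidence regions for the singular subspaces of a $d_1\times d_2$ matrix of known rank $r$, observed in i.i.d.\ Gaussian noise of known variance. We prove three results, none of which places a condition on the singular values. First, by padding the data with $m$ rows and columns of simulated noise, we turn any subspace estimator into a data-driven region whose coverage is exactly $1-\alpha$ in every dimension. Second, suppose that the estimator is the SVD, $r\le \min(d_1,d_2)/3$ and $1\ll m\ll\min(d_1,d_2)$. Then the region lies in an explicit ball whose squared radius is asymptotic to the expected squared projection distance of the unpadded SVD. Third, in the same range this radius is optimal, constant included. For uniformly random subspaces, any confidence ball of level $1-\alpha$ must be at least $1-o(1)$ times as large with probability $1-\alpha-o(1)$, even if it uses the true singular values.

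The results hold below, at and above the phase transition, for every aspect ratio, and whether or not the leading empirical singular values separate from the rest. They hold asymptotically with unknown noise variance if $r^2m\ll\min(d_1,d_2)$.
\end{abstract}

\section{Introduction}

Singular subspaces computed from a noisy matrix are the input to clustering, denoising and dimension reduction. A user of these methods needs to know how far the computed subspaces are from the true ones. Perturbation bounds \cite{wedin,caizhang} and minimax lower bounds \cite{caizhang,wahl} give the order of this distance. They involve the unknown singular values and are sharp only up to constants, so they do not provide calibrated confidence regions.

Limit theorems go further. Following the work of Koltchinskii and Lounici \cite{kl} on covariance operators, Xia \cite{xia} proved a normal approximation for the projection distance and derived a confidence region from it. His result applies to well-conditioned signals in the regime where the SVD is consistent, with rank $o((d_1+d_2)^{1/3})$. The region is built from the true singular values, and the arXiv version of \cite{xia} leaves the justification of a data-driven version open. Bao, Ding and Wang \cite{bdw} obtained the limit law for a fixed number of separated supercritical spikes. There are related results for tensors \cite{xzz}, for the two-to-infinity norm \cite{cc} and for common subspaces \cite{agterberg}; see also \cite{dc} for asymptotic estimation of the error at bounded rank. These normal and extreme value approximations all need a signal that stands clear of the noise. The behavior of the singular vectors changes at a phase transition \cite{bgn}, and different limit laws arise there \cite{bwz}. Exact densities of sample principal subspaces are available \cite{sw}, but they depend on the population spectrum.

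Our goal is one confidence region that is valid for every signal and is as small as it could be if the signal strength were known. We use the model and notation of \cite{xia}. Let $M=U\Lambda V^\tran$, where $U\in\RR^{d_1\times r}$ and $V\in\RR^{d_2\times r}$ have orthonormal columns and $\Lambda={\rm diag}(\lambda_1,\dots,\lambda_r)$ with $\lambda_1\ge\dots\ge\lambda_r>0$. Write $d_{\min}$ and $d_{\max}$ for the smaller and the larger of $d_1,d_2$. The rank is known and $1\le r<d_{\min}$. We observe
\begin{equation}\label{eq:model}
\hat M=M+Z,\qquad Z_{jk}\stackrel{\rm i.i.d.}{\sim}\mathcal N(0,1).
\end{equation}
Let $\hat U,\hat V$ hold the top $r$ singular vectors of $\hat M$, and put
\[
\dist^2[(\hat U,\hat V),(U,V)]=\|\hat U\hat U^\tran-UU^\tran\|_{\rm F}^2+\|\hat V\hat V^\tran-VV^\tran\|_{\rm F}^2,
\qquad B_\Lambda=\EE\dist^2[(\hat U,\hat V),(U,V)].
\]
The number $B_\Lambda$ depends only on $d_1,d_2$ and $\Lambda$. We prove the following.
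\begin{enumerate}
\item \emph{Exact coverage.} We append $m$ rows and columns of simulated noise to $\hat M$ and estimate the subspaces of the padded matrix. The mass which the estimate puts on the artificial coordinates is observable, and its conditional law given the true error is known. This gives a region of coverage exactly $1-\alpha$, for all $d_1,d_2,r,\Lambda,m$ and any estimation algorithm.
\item \emph{Sharp radius.} For the SVD, the region lies in a ball of explicit squared radius $\hat\rho^2$. If $3r\le d_{\min}$ and $1\ll m\ll d_{\min}$, then both $\hat\rho^2/B_\Lambda$ and $\dist^2[(\hat U,\hat V),(U,V)]/B_\Lambda$ tend to one in probability, uniformly in $\Lambda$. There need not be a spectral gap, so the perturbation series of \cite{xia} is not available.
\item \emph{Matching lower bound.} In the same range, and for uniformly random $U,V$, no estimator has squared error below $(1-\eps)B_\Lambda$ with non-vanishing probability, even if it knows $\Lambda$. Hence adaptation to all $r$ singular values costs nothing in the radius, to first order.
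\item \emph{Unknown variance.} If $3r\le d_{\min}$, estimating the noise variance changes the coverage by at most $Cr\sqrt{m/d_{\min}}$, for every $\Lambda$.
\end{enumerate}

The ingredients of the construction have precedents. Luo and Li \cite{ll} introduced the loadings of eigenvectors on artificial noise variables as a tool for choosing the rank; see also \cite{rv}. Chung and Storey \cite{cs} used synthetic null rows to test individual variables. The uniform direction of the noise component of a sample eigenvector appears in \cite{paul}, and our region inverts a rotation test in the sense of \cite{langsrud,po}. The main work in this paper lies in items 2 and 3, which show that such a region is optimal without any signal-to-noise ratio (SNR) condition.

Section~\ref{sec:rep} gives the distributional representation and Section~\ref{sec:cr} the confidence region. Sections~\ref{sec:radius} and~\ref{sec:lower} contain the upper and lower bounds for its radius. Section~\ref{sec:var} treats unknown variance. All proofs are in Section~\ref{sec:proofs}.

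\section{Representation formula of padded subspaces}\label{sec:rep}

Fix $m\ge1$ and form the $(d_1+m)\times(d_2+m)$ matrix
\[
\tilde M=\begin{pmatrix}\hat M&Z_{12}\\ Z_{21}&Z_{22}\end{pmatrix},
\]
where the three new blocks are simulated with i.i.d.\ standard normal entries. For a matrix $L$, let $L^0$ denote $L$ with $m$ zero rows appended. Then $\tilde M$ follows model \eqref{eq:model} with signal $U^0\Lambda(V^0)^\tran$. If $L$ has orthonormal columns, $L_\perp$ denotes an orthonormal basis of their complement.

An estimator maps $\tilde M$ to matrices $\tilde U,\tilde V$ with $r$ orthonormal columns, possibly using independent randomization. We call it \emph{equivariant} if, for all orthogonal $O_1,O_2$ and almost every input, the subspaces it returns on $O_1\tilde MO_2^\tran$ have the law of those spanned by $O_1\tilde U$ and $O_2\tilde V$. The SVD is equivariant. Any algorithm becomes equivariant if we apply independent Haar rotations to its input and undo them on its output. Write
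\[
\tilde U=\begin{pmatrix}\tilde U_1\\ \tilde U_2\end{pmatrix},\qquad
\tilde V=\begin{pmatrix}\tilde V_1\\ \tilde V_2\end{pmatrix},\qquad N_i=d_i+m-r,
\]
where $\tilde U_2,\tilde V_2\in\RR^{m\times r}$ are the artificial coordinates. A superscript $+$ denotes the Moore--Penrose inverse.

\begin{theorem}\label{thm:rep}
In model \eqref{eq:model}, the following hold for every equivariant estimator.
\begin{enumerate}
\item[(a)] Let $O_1,O_2$ be Haar distributed on the groups $\{O:OU^0=U^0\}$ and $\{O:OV^0=V^0\}$ of orthogonal matrices, independently of each other and of $(\tilde U,\tilde V)$. Then the pairs of subspaces spanned by $(O_1\tilde U,O_2\tilde V)$ and by $(\tilde U,\tilde V)$ have the same law.
\item[(b)] If $m\ge r$, then
\[
\big(U_\perp^\tran\tilde U_1\tilde U_2^+,\ V_\perp^\tran\tilde V_1\tilde V_2^+\big)\stackrel{\rm d}{=}\big(G_1H_1^+,\ G_2H_2^+\big),
\]
where $G_i\in\RR^{(d_i-r)\times r}$ and $H_i\in\RR^{m\times r}$ are four independent standard Gaussian matrices.
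\end{enumerate}
\end{theorem}

The law in (b) depends neither on $\Lambda$ nor on the algorithm. For example, for a fixed $a\in\RR^{d_1}$ it gives Hotelling's distribution,
\[
\big\|a^\tran(\tilde U_1-UU^\tran\tilde U_1)(\tilde U_2^\tran\tilde U_2)^{-1/2}\big\|^2
\stackrel{\rm d}{=}\|U_\perp^\tran a\|^2\cdot\frac{\chi^2_r}{\chi^2_{m-r+1}},
\]
with independent chi-squared variables. Thus the error in each row of the estimate can be studentized exactly.

\section{Confidence regions of singular subspaces}\label{sec:cr}

From now on $m\ge 1$ is arbitrary; it may be much smaller than $r$. Our estimate of the squared projection distance is
\[
\hat B=\frac{2N_1}{m}\|\tilde U_2\|_{\rm F}^2+\frac{2N_2}{m}\|\tilde V_2\|_{\rm F}^2 .
\]
Consider candidates $L\in\RR^{d_1\times r}$ and $R\in\RR^{d_2\times r}$ with orthonormal columns. Let $(a_{1j})_{j\le N_1}$ be the ordered eigenvalues of $(L^0_\perp)^\tran\tilde U\tilde U^\tran L^0_\perp$. The nonzero ones are the squared sines of the principal angles between $L^0$ and $\tilde U$. Define $(a_{2j})_{j\le N_2}$ in the same way from $R$ and $\tilde V$. Then
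\[
D(L,R):=\dist^2[(\tilde U,\tilde V),(L^0,R^0)]=2\sum_{i,j}a_{ij}=4r-2\|L^\tran\tilde U_1\|_{\rm F}^2-2\|R^\tran\tilde V_1\|_{\rm F}^2 .
\]
For $i=1,2$, let $(\pi_{ij})_{j\le N_i}$ be the diagonal of a uniformly random rank-$m$ projector on $\RR^{N_i}$, the two projectors being independent. Let $F_{L,R}$ be the distribution function, with the $a_{ij}$ held fixed, of
\begin{equation}\label{eq:T}
T=\sum_{i=1}^2\frac{2N_i}{m}\sum_{j=1}^{N_i}a_{ij}\pi_{ij}.
\end{equation}
The confidence region is
\[
\calM_\alpha=\big\{(L,R):\ L^\tran L=R^\tran R=I_r,\ \ F_{L,R}(\hat B)>\alpha\big\}.
\]
Finally, let $\bar U,\bar V$ be orthonormal bases of the column spaces of $\tilde U_1,\tilde V_1$.

\begin{theorem}[Exact coverage]\label{thm:cr}
In model \eqref{eq:model}, the following hold for every equivariant estimator, every $m\ge1$ and every $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] $\PP\big((U,V)\in\calM_\alpha\big)=1-\alpha$.
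\item[(b)] For $t>0$, each of the two inequalities
\[
\big(1-2\sqrt{t/m}\big)D(U,V)\le\hat B\le\big(1+2\sqrt{t/m}+2t/m\big)D(U,V)
\]
holds with probability at least $1-e^{-t}$.
\item[(c)] If $m>4\log(1/\alpha)$, then every $(L,R)\in\calM_\alpha$ satisfies
\[
\dist^2[(\bar U,\bar V),(L,R)]\le\hat\rho^2:=\frac{\hat B}{1-2\sqrt{\log(1/\alpha)/m}} .
\]
\end{enumerate}
\end{theorem}

The ball in (c) has coverage at least $1-\alpha$ and is obtained in closed form from one run of the estimator.

\begin{remark}
The proofs of Theorems~\ref{thm:rep} and~\ref{thm:cr} use only rotational invariance and absolute continuity. They therefore apply to a tensor of known Tucker rank in i.i.d.\ standard Gaussian noise: pad every mode, and let the sums over $i$ run over the modes. The coverage is again exact at every SNR, including those at which the algorithm fails to find the signal.
\end{remark}

\section{Approximating the radius}\label{sec:radius}

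Theorem~\ref{thm:cr} says that $\hat\rho^2$ tracks the error made on the \emph{padded} matrix. It leaves open whether padding inflates that error. This is a real concern when the $r$th and $(r+1)$th singular values of $\hat M$ are close, since a single new row has norm much larger than their gap. The next theorem shows that the error is nevertheless stable.

\begin{theorem}[Sharp radius]\label{thm:radius}
Let $\tilde U,\tilde V$ be the top $r$ singular vectors of $\tilde M$. Consider any sequence of models \eqref{eq:model} with
\begin{equation}\label{eq:regime}
d_{\min}\to\infty\quad\text{and}\quad 3r\le d_{\min},
\end{equation}
and let $m/d_{\min}\to0$. Then $B_\Lambda\asymp\sum_{j\le r}\min\{1,d_{\max}/\lambda_j^2\}$, and
\[
\frac{\dist^2[(\hat U,\hat V),(U,V)]}{B_\Lambda}\to1,\qquad \frac{D(U,V)}{B_\Lambda}\to1
\]
in probability. If also $m\to\infty$ and $\alpha$ is fixed, then $\hat B/B_\Lambda\to1$ and $\hat\rho^2/B_\Lambda\to1$ in probability.
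\end{theorem}

Since the sequence is arbitrary, the convergence is uniform in $\Lambda$, in $r\le d_{\min}/3$ and in $d_1/d_2$. The spectrum may mix subcritical, critical and arbitrarily strong components, and $B_\Lambda$ may tend to zero or be of order $d_{\min}$. In particular, $\hat B$ is a ratio-consistent estimator of the realized error of the ordinary SVD throughout \eqref{eq:regime}.

\section{Lower bound of the radius}\label{sec:lower}

Let $\PP_\Lambda$ denote model \eqref{eq:model} with $\Lambda$ fixed and $U,V$ independent and uniformly distributed.

\begin{theorem}[Optimality]\label{thm:lower}
Assume \eqref{eq:regime} and fix $\eps>0$. For any estimators $(\check U,\check V)$, which may be randomized and may depend on $\Lambda$,
\[
\PP_\Lambda\big(\dist^2[(\check U,\check V),(U,V)]\le(1-\eps)B_\Lambda\big)\to0 .
\]
Consequently, suppose that a region is contained in a ball with data-dependent center and radius $\check\rho$, and that at this one $\Lambda$ it has coverage at least $1-\alpha$ for all $(U,V)$. Then
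\[
\liminf\ \PP_\Lambda\big(\check\rho^2>(1-\eps)B_\Lambda\big)\ge1-\alpha .
\]
\end{theorem}

The same bound then holds for the worst $(U,V)$. The probability $1-\alpha$ cannot be raised, because a region may be a single point with probability close to $\alpha$.

\begin{remark}
The optimality is of first order, and we do not give rates in Theorems~\ref{thm:radius} and~\ref{thm:lower}. When $\Lambda$ is known and the signal is strong, the normal approximation of \cite{xia} locates the error on the finer scale of its own fluctuations. Theorem~\ref{thm:cr}(b) locates it to relative accuracy $m^{-1/2}$. Limits to adaptation for interval lengths on the finer scale, in a related model, are studied in \cite{agterberg}.
\end{remark}

\section{Unknown noise variance}\label{sec:var}

Suppose that $\hat M=M+\sigma Z$ with $\sigma>0$ unknown. With $\hat\lambda_1\ge\hat\lambda_2\ge\cdots$ the singular values of $\hat M$, put
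\[
\hat\sigma^2=\frac{1}{(d_1-r)(d_2-r)}\sum_{j>r}\hat\lambda_j^2,
\]
and pad $\hat M$ with independent $\mathcal N(0,\hat\sigma^2)$ entries.

\begin{theorem}\label{thm:var}
Let $3r\le d_{\min}$. For every $M$ and $\sigma$, the laws of the matrices padded with variance $\hat\sigma^2$ and with variance $\sigma^2$ are within $Cr\sqrt{m/d_{\min}}$ in total variation, where $C$ is an absolute constant. Hence
\[
\big|\PP\big((U,V)\in\calM_\alpha\big)-(1-\alpha)\big|\le Cr\sqrt{m/d_{\min}},
\]
and Theorem~\ref{thm:radius} remains true, with $\Lambda/\sigma$ in place of $\Lambda$, if $r^2m/d_{\min}\to0$.
\end{theorem}

A suitable $m\to\infty$ exists whenever $r=o(\sqrt{d_{\min}})$.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:rep}}

If $O_1U^0=U^0$ and $O_2V^0=V^0$ for fixed orthogonal $O_1,O_2$, then $O_1\tilde MO_2^\tran$ has the law of $\tilde M$. Equivariance gives (a) for fixed $O_1,O_2$, and averaging gives it for random ones.

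Under pure noise the same argument applies to all rotations, so the pair of estimated subspaces is uniformly distributed. The law of $\tilde M$ is absolutely continuous with respect to that of pure noise. Therefore
\begin{equation}\label{eq:ac}
\text{the law of the estimated subspaces is absolutely continuous with respect to the uniform law.}
\end{equation}
In particular $\tilde U_1,\tilde V_1$ have rank $r$ almost surely, and so do $\tilde U_2,\tilde V_2$ when $m\ge r$.

For (b), the matrix $O_1$ acts on $\binom{U_\perp^\tran\tilde U_1}{\tilde U_2}\in\RR^{N_1\times r}$ as a Haar rotation of $\RR^{N_1}$. Given $(\tilde U,\tilde V)$, the rotated matrix has a uniformly distributed column space, as does $\binom{G_1}{H_1}$. When $H$ has full column rank, $GH^+$ depends on $\binom GH$ only through its column space, since $(GJ)(HJ)^+=GH^+$ for invertible $J$. The same holds on the right, independently. Now apply (a). \qed

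\subsection{Proof of Theorem~\ref{thm:cr}}

Take $(L,R)=(U,V)$. The rotations in Theorem~\ref{thm:rep}(a) leave the $a_{ij}$ unchanged. They turn $\|\tilde U_2\|_{\rm F}^2$ into the inner product of $(U^0_\perp)^\tran\tilde U\tilde U^\tran U^0_\perp$ with an independent uniform rank-$m$ projector, and likewise on the right. Hence the conditional distribution function of $\hat B$ given the $a_{ij}$ is $F_{U,V}$.

Equality of all the $a_{1j}$ is an algebraic condition on the subspace $\tilde U$. It fails for the span of $r-1$ columns of $U^0$ and one column of $U^0_\perp$, because $N_1\ge2$. By \eqref{eq:ac} it has probability zero. When it fails, $\sum_ja_{1j}\pi_{1j}$ is a nonconstant polynomial on a connected Grassmannian, since $1\le m<N_1$, and so it has no atoms. Thus $F_{U,V}$ is continuous and $F_{U,V}(\hat B)$ is uniform on $(0,1)$. This proves (a).

Each $\pi_{ij}$ has the ${\rm Beta}(m/2,(N_i-m)/2)$ law. Its product with an independent $\chi^2_{N_i}$ is a $\chi^2_m$, so Jensen's inequality gives $\EE e^{sN_i\pi_{ij}}\le\EE e^{s\chi^2_m}$ for all real $s$. For any $(L,R)$ with $D=D(L,R)>0$, the variable $mT/D$ from \eqref{eq:T} is a convex combination of the $N_i\pi_{ij}$, so it satisfies the same bound. The Chernoff bounds for $\chi^2_m$ \cite[Lemma~1]{lm} yield
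\[
\PP\big(T/D\le1-2\sqrt{t/m}\big)\le e^{-t},\qquad \PP\big(T/D\ge1+2\sqrt{t/m}+2t/m\big)\le e^{-t}.
\]
This proves (b). With $t=\log(1/\alpha)$, it also shows that $F_{L,R}(\hat B)>\alpha$ forces $D(L,R)\le\hat\rho^2$. Since $\tilde U_1\tilde U_1^\tran\preceq\bar U\bar U^\tran$ and $\tilde V_1\tilde V_1^\tran\preceq\bar V\bar V^\tran$, we have $\dist^2[(\bar U,\bar V),(L,R)]\le D(L,R)$. This proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:radius}}\label{sec:pf3}

We treat the left subspace; the right one follows by transposition. The plan is to write the error as the mass of a spectral measure below a random cut, to show that little mass lies near the cut, and then to smooth the cut.

\paragraph{Notation.} Put
\[
Y=\hat M,\quad d=d_1,\quad p=d_2,\quad n=d-r,\quad q=p-r,\quad \Delta=\sqrt{d(d+p)},\quad P=UU^\tran,\quad Q=I-P .
\]
By invariance, take $U$ and $V$ to be the first $r$ coordinate vectors. Let $\hat u_1,\dots,\hat u_d$ be orthonormal eigenvectors of $YY^\tran$ with eigenvalues $\hat\lambda_1^2\ge\dots\ge\hat\lambda_d^2$. Define the measure $\nu=\sum_j\|P\hat u_j\|^2\delta_{\hat\lambda_j}$. Almost surely,
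\[
\ell:=\tfrac12\|\hat U\hat U^\tran-P\|_{\rm F}^2=\sum_{j\le r}\|Q\hat u_j\|^2=\sum_{j>r}\|P\hat u_j\|^2=\nu[0,\hat\lambda_{r+1}].
\]
Let $\tilde\nu$ and $\tilde\ell$ be the same objects for the padded model. Set
\[
\tau_i=\frac{\sqrt{\lambda_i^2+p}-\sqrt p}{\sqrt d}\quad(i\le r),\qquad\tau_i=0\quad(i>r),\qquad
b=\sum_{i\le r}\frac1{1+\tau_i^2},\qquad\kappa=\EE\|P\hat u_{r+1}\|^2 .
\]
Padding multiplies every $\tau_i$, and hence $b$, by $1+o(1)$. We shall prove that
\begin{equation}\label{eq:goal}
\EE\ell\asymp b,\qquad \kappa=o(\EE\ell),\qquad\text{and}\qquad \ell/\EE\ell\to1,\quad\tilde\ell/\EE\ell\to1\ \text{ in probability}.
\end{equation}
Since $(1+\tau_i^2)^{-1}\asymp\min\{1,d(\lambda_i^2+p)/\lambda_i^4\}$, adding the two sides gives the first claims of the theorem. The last claim then follows from Theorem~\ref{thm:cr}(b).

It suffices to prove \eqref{eq:goal} along subsequences on which $n/d$, $q/p$, $b/d$ and $q/d$ converge, the last one in $[0,\infty]$. We write w.h.p.\ for ``with probability tending to one'', and $c,C$ for positive constants. We use the following bound \cite[Theorem~II.13]{ds}: for a $k\times l$ standard Gaussian matrix $G$, with probability at least $1-2e^{-t^2/2}$,
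\begin{equation}\label{eq:ds}
\sup_{\|a\|=1}\big|\|G^\tran a\|-\sqrt l\,\big|\le\sqrt k+t .
\end{equation}

We need two descriptions of $Y$. For the first, write $Z=(Z',Z'')$, where $Z'$ has $r$ columns. Project $Y$ onto the orthogonal complement of its first $r$ columns. This changes $Y$ by a matrix of rank $r$, and the projection is independent of $Z''$. Hence there is an $n\times q$ standard Gaussian matrix $W'$ whose singular values $\sigma_j(W')$ satisfy
\begin{equation}\label{eq:proj}
\hat\lambda_{r+j}\le\sigma_j(W')\qquad(j\ge1).
\end{equation}
For the second, take the SVD of the first $r$ rows of $Y$, and rotate these rows and all columns accordingly. This changes neither $\nu$ nor $\ell$, and brings $Y$ to the form
\begin{equation}\label{eq:block}
Y=\begin{pmatrix}S^{1/2}&0\\ \Gamma&W\end{pmatrix},\qquad S={\rm diag}(s_1\ge\dots\ge s_r).
\end{equation}
Here $Z_0=(\Gamma,W)\in\RR^{n\times p}$ is standard Gaussian and independent of $S$. Let $\gamma_1,\dots,\gamma_r$ be the columns of $\Gamma$.

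\begin{lemma}\label{lem:prior}
There is a random variable $\Xi\ge1$, with $\EE\Xi^4\le C$ and $\Xi\le C_0$ w.h.p.\ for an absolute constant $C_0$, such that $\|\Gamma\|\le\Xi\sqrt d$ and
\begin{equation}\label{eq:loc}
|\hat\lambda_j-\sqrt p-\tau_j\sqrt d|\le\Xi\sqrt d\quad(j\le d),\qquad
|\sqrt{s_i}-\sqrt p-\tau_i\sqrt d|\le\Xi\sqrt d\quad(i\le r).
\end{equation}
Moreover $\ell\le C\Xi^2b$, and w.h.p.\ $\ell\ge cb$ and $\hat\lambda_{r+1}\ge c\sqrt{d+p}$.
\end{lemma}

\begin{proof}
Let $\Xi=1+d^{-1/2}\big(\|Z'\|+\|\Gamma\|+\sup_{\|a\|=1}|\|Z''^\tran a\|-\sqrt p|\big)$. Its stated bounds follow from \eqref{eq:ds}. In the original coordinates, $\|Y^\tran a\|$ is within $\Xi\sqrt d$ of $(\|M^\tran a\|^2+p)^{1/2}$ for every unit $a$. The Courant--Fischer formula on $\RR^d$ and on the range of $P$ gives \eqref{eq:loc}. On the range of $Q$, it shows that all eigenvalues of $(Z_0Z_0^\tran)^{1/2}$ are within $\Xi\sqrt d$ of $\sqrt p$.

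Now use \eqref{eq:block} and write $\hat u_j=\binom{x_j}{y_j}$. The eigenvalue equation reads
\begin{equation}\label{eq:eig}
(\hat\lambda_j^2-S)x_j=S^{1/2}\Gamma^\tran y_j,\qquad(\hat\lambda_j^2-Z_0Z_0^\tran)y_j=\Gamma S^{1/2}x_j .
\end{equation}
If $\tau_i\ge4\Xi$ and $j>r$, then $s_i-\hat\lambda_j^2\ge\sqrt{s_i}\,\tau_i\sqrt d/2$. The first equation and $\sum_j(\gamma_i^\tran y_j)^2=\|\gamma_i\|^2$ give $\sum_{j>r}x_j(i)^2\le4\Xi^2/\tau_i^2$. For every $i$ this sum is at most one. Summing over $i$ gives $\ell\le C\Xi^2b$.

Apply \eqref{eq:ds} to an $(r+1)\times p$ and an $n\times(r+1)$ submatrix of $Z_0$. This gives
\begin{equation}\label{eq:low}
\hat\lambda_{r+1}\ge\max(\sqrt n,\sqrt p)-\sqrt{r+1}-O_P(1),
\end{equation}
which is at least $c\sqrt{d+p}$ w.h.p. Since $3r\le d$, the least singular value of $\Gamma$ is at least $\sqrt d/5$ w.h.p. On these events and $\{\Xi\le C_0\}$, for $j\le r$ we have $\|Z_0\|\le C\hat\lambda_j$ and $\|\hat\lambda_j^2-Z_0Z_0^\tran\|\le C(1+\tau_j)\sqrt d\,\hat\lambda_j$. The second equation in \eqref{eq:eig} then gives
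\[
\hat\lambda_j=\|Y^\tran\hat u_j\|\le\|S^{1/2}x_j\|+\|Z_0\|\|y_j\|\le C(1+\tau_j)\hat\lambda_j\|y_j\| .
\]
Hence $\ell=\sum_{j\le r}\|y_j\|^2\ge cb$.
\end{proof}

Thus $\EE\ell\asymp b$, and $\ell/b$ is uniformly integrable. For $\im\zeta>0$, define
\[
\calG(\zeta)=\left(\begin{pmatrix}0&Y\\Y^\tran&0\end{pmatrix}-\zeta\right)^{-1},
\qquad\text{so that}\qquad
\tr P\calG(\zeta)=\frac12\int\Big(\frac1{t-\zeta}+\frac1{-t-\zeta}\Big)\nu(dt).
\]
Here $P$ is extended by zero. The next lemma takes the place of a spectral gap.

\begin{lemma}\label{lem:cut}
There are deterministic $\xi>0$ with $|\xi-\sqrt p|\le C_0\sqrt d$, and a constant $C_*$ depending only on the subsequence, with the following property. For each small fixed $\eps>0$, put $I_\eps=[\xi-\eps\sqrt d,\xi+\eps\sqrt d]$. Then w.h.p.\ $\hat\lambda_{r+1}\in I_\eps$ and
\[
\nu(I_\eps)+\big|\ell-\nu[0,\xi]\big|+\tilde\nu(I_\eps)+\big|\tilde\ell-\tilde\nu[0,\xi]\big|\le C_*\sqrt\eps\,b .
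\]
\end{lemma}

\begin{proof}
\emph{Case 1: $\lim b/d>0$.} Let $\xi$ be the median of $\hat\lambda_{r+1}$. By Lemma~\ref{lem:prior}, $|\xi-\sqrt p|\le C_0\sqrt d$ and $\xi\ge c\sqrt d$, so $0\notin I_\eps$. Gaussian concentration gives $\hat\lambda_{r+1}=\xi+O_P(1)$.

Let $J$ be the number of singular values in $I_\eps$. We bound $J$ by the argument of \cite{esy}, working in the original coordinates. Put $\eta=\eps\sqrt d$ and $\zeta=\xi+\ii\eta$. Then $\sum_{i\le d}\im\calG_{ii}(\zeta)\ge J/(4\eta)$. Delete the $i$th row $Y_i$, and let $P_i$ project onto the right singular vectors of the remaining matrix with singular values in $I_\eps$. Its rank is at least $J-1$ by interlacing. Taking the imaginary part in the Schur complement formula for $1/\calG_{ii}$ gives $|\calG_{ii}|\le4\eta/\|P_iY_i\|^2$.

Given the other rows, $\|P_iY_i\|^2$ is a noncentral chi-squared variable. It is at least ${\rm rank}(P_i)/2$ except with probability $e^{-{\rm rank}(P_i)/16}$. So w.h.p.\ either $J\le\sqrt d+1$ or $J/(4\eta)\le8d\eta/(J-1)$. In both cases $J\le7\eps d$ for large $d$.

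Each eigenvector contributes at most one to $\nu$. Therefore $\nu(I_\eps)\le J$, and w.h.p.
\[
|\ell-\nu[0,\xi]|\le|\#\{j:\hat\lambda_j>\xi\}-r|\le J .
\]
Padding increases the number of singular values above any positive level by a number in $[0,2m]$. The two padded quantities are thus at most $J+2m$. Since $m=o(d)$ and $d=O(b)$, the claim follows.

\medskip\noindent
\emph{Case 2: $b/d\to0$.} Let $\xi=\sqrt n+\sqrt q$. It suffices to prove that
\begin{equation}\label{eq:case2}
\hat\lambda_{r+1}=\xi+o_P(\sqrt d),\qquad\text{and}\qquad\nu(I_{\eps^2})\le C\eps b\ \text{ w.h.p.\ for each small }\eps .
\end{equation}
Indeed, $|\ell-\nu[0,\xi]|\le\nu(I_\eps)$ when $\hat\lambda_{r+1}\in I_\eps$. Moreover \eqref{eq:case2} also applies to the padded model, whose value of $\xi$ differs by at most $2\sqrt m=o(\sqrt d)$. We use the form \eqref{eq:block}.

\emph{Step 1: removing the signal.} Suppose that $|z-\xi^2|=O(\Delta)$ and $\im z\asymp\Delta$. We claim that
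\begin{equation}\label{eq:remove}
\tr Q(YY^\tran-z)^{-1}=\tr(WW^\tran-z)^{-1}+o_P(d/\Delta).
\end{equation}
By the Schur complement formula, the left side is the trace of the inverse of
\[
WW^\tran-z+\sum_{i\le r}\frac{z}{z-s_i}\gamma_i\gamma_i^\tran .
\]
Each coefficient $z/(z-s_i)$ has nonpositive imaginary part. So the inverse has norm at most $1/\im z$, whichever terms of the sum we drop. Let $k\to\infty$ so slowly that $k^2b=o(d)$. At most $(1+k^2)b=o(d)$ indices have $\tau_i<k$. Dropping them changes the inverse by a matrix of rank $o(d)$, and hence changes the trace by $o(d/\Delta)$. We have $|z|^{1/2}\le\sqrt p+O(\sqrt d)$. By \eqref{eq:loc}, w.h.p.\ the other indices satisfy $|z|/|z-s_i|\le C|z|^{1/2}/(k\sqrt d)$. Since $\|\Gamma\|^2\le Cd$, their terms sum to a matrix of norm $O(\Delta/k)$. Dropping it changes the trace by $O(d/(k\Delta))$. This proves \eqref{eq:remove}.

\emph{Step 2: locating the cut.} By \eqref{eq:proj} and \eqref{eq:ds}, $\hat\lambda_{r+1}\le\xi+O_P(1)$. If $q/d\to0$, then \eqref{eq:low} gives the matching lower bound. Otherwise the spectral distribution of $(WW^\tran-\xi^2)/\Delta$ converges to a law with right endpoint $0$. It is an affine image of the Marchenko--Pastur law, or of the semicircle law if $q/d\to\infty$ \cite{by}. By \eqref{eq:remove}, the measure $n^{-1}\sum_j\|Q\hat u_j\|^2\delta_{(\hat\lambda_j^2-\xi^2)/\Delta}$ has the same limit in probability. The indices $j\le r$ contribute total mass $\ell/n=o_P(1)$. Hence $\hat\lambda_{r+1}^2\ge\xi^2-o_P(\Delta)$. Since $\Delta/\xi\asymp\sqrt d$, the first half of \eqref{eq:case2} follows.

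\emph{Step 3: the mass near the cut.} Put
\[
\theta=\sqrt{nq}+(1+\ii)\eps\Delta,\qquad z=\frac{(\theta+n)(\theta+q)}{\theta}=\xi^2+\frac{2\ii\eps^2\Delta^2}{\theta},\qquad\eta=\im z .
\]
We have $\eps\Delta\le|\theta|\le3\Delta$ and $0<\arg\theta\le\pi/4$. Therefore
\begin{equation}\label{eq:eta}
\eta\asymp|z-\xi^2|\asymp\eps^2\Delta^2/|\theta|,\qquad c\eps^2\Delta\le\eta\le2\eps\Delta,
\end{equation}
with constants independent of $\eps$. In this parametrization, with $|\theta|>\sqrt{nq}$, the limit laws of Step 2 give
\[
\tr(WW^\tran-z)^{-1}=-\frac n{\theta+n}+o_P(d/\Delta).
\]
The formula also holds when $q/d\to0$, because then $WW^\tran$ has rank $o(d)$ and $z=\theta+n+o(d)$.

For $i\le r$, delete the $i$th column of $Y$ to get $Y^{(i)}$, whose $i$th row is zero. Let $R_i$ be the lower right $n\times n$ block of $(Y^{(i)}Y^{(i)\tran}-z)^{-1}$. The Schur complement formula gives
\[
[(Y^\tran Y-z)^{-1}]_{ii}=\frac1{s_i-\omega_i},\qquad\omega_i=z(1+\gamma_i^\tran R_i\gamma_i).
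\]
The matrix $R_i$ is independent of $\gamma_i$ and has norm at most $1/\eta$. Its trace is within $2/\eta$ of $\tr Q(YY^\tran-z)^{-1}$. By the Hanson--Wright inequality, w.h.p.\ $|\gamma_i^\tran R_i\gamma_i-\tr R_i|\le d^{3/4}/\eta$ for all $i$. Since $|z|d\le C\Delta^2$, \eqref{eq:remove} gives
\[
\max_{i\le r}|\omega_i-q-\theta|=o_P(\Delta).
\]

Write $\nu=\sum_{i\le r}\nu_i$ with $\nu_i=\sum_j\hat u_j(i)^2\delta_{\hat\lambda_j}$. The $i$th row of $Y$ is $\sqrt{s_i}$ times a coordinate vector, so
\[
\int\frac{\eta\,t^2}{|t^2-z|^2}\,\nu_i(dt)=s_i\im[(Y^\tran Y-z)^{-1}]_{ii}=\frac{s_i\im\omega_i}{|s_i-\omega_i|^2}.
\]
For $t\in I_{\eps^2}$ we have $t^2\ge c(d+p)$, and $|t^2-z|\le C\eta$ by \eqref{eq:eta}. Put $h_i=|s_i-q-\theta|\ge\eps\Delta$. Then w.h.p., for all $i\le r$,
\begin{equation}\label{eq:nui}
\nu_i(I_{\eps^2})\le C\,\frac{\eta\,\eps\Delta}{d+p}\cdot\frac{s_i}{h_i^2}.
\end{equation}
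We use \eqref{eq:nui} in two ways. First, $s_i\le q+|\theta|+h_i$, while $q/(d+p)\le C\sqrt{nq}/\Delta$ and $\Delta\le d+p$. Hence $s_i/(d+p)\le C(|\theta|+h_i)/\Delta$, and
\[
\nu_i(I_{\eps^2})\le C\eps^3\Delta^2\Big(\frac1{h_i^2}+\frac1{|\theta|h_i}\Big)\le C\eps .
\]
Second, $|q+\theta|^{1/2}\le\sqrt p+2\sqrt d$. If $\tau_i\ge2(C_0+2)$, then \eqref{eq:loc} gives $h_i\ge\sqrt{s_i}\,\tau_i\sqrt d/2$, and so $\nu_i(I_{\eps^2})\le C\eps^2/\tau_i^2$. Together these give $\nu_i(I_{\eps^2})\le C\eps/(1+\tau_i^2)$. Summing over $i$ proves the second half of \eqref{eq:case2}.
\end{proof}

The last lemma controls the smoothed error in \emph{relative} terms. This allows $B_\Lambda$ to have any size.

\begin{lemma}\label{lem:smooth}
Let $\eta>0$, and let $\mathcal A\subset\RR$ be a bounded set of positive measure. Put $X=\frac1\pi\int_{\mathcal A}\im\tr P\calG(s+\ii\eta)\,ds$, and let $\tilde X$ be the same quantity for $\tilde M$. Then $\log X$ is a $1/\eta$-Lipschitz function of $Y$, and
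\[
\EE\big(|\tilde X-X|\ \big|\ Y\big)\le\big((1+\eta^{-2})^{2m}-1\big)X .
\]
\end{lemma}

\begin{proof}
Both claims use the identity $\|P\calG\|_{\rm F}^2=\eta^{-1}\im\tr P\calG$. The derivative of $\tr P\calG$ as $Y$ moves in a direction $E$ has modulus at most $\|E\|\|P\calG\|_{\rm F}^2$. So that of $X$ is at most $\|E\|X/\eta$, which is the first claim.

For the second, append the $2m$ rows and columns one at a time. Each step borders the symmetric matrix in the definition of $\calG$ by a new index $*$ and an independent vector $h$ with $\EE hh^\tran\preceq I$. If $\calG'$ is the new resolvent, its old block equals $\calG+\calG'_{**}\calG hh^\tran\calG$, and $|\calG'_{**}|\le1/\eta$. Thus $\tr P\calG$ changes by at most $\|P\calG h\|^2/\eta$. The conditional mean of this bound is at most $\eta^{-2}\im\tr P\calG$. The successive values of $X$ therefore satisfy $\EE(|X_{k+1}-X_k|\mid\text{past})\le\eta^{-2}X_k$. Now iterate.
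\end{proof}

\paragraph{Proof of \eqref{eq:goal}.} Fix a small $\eps$. Apply Lemma~\ref{lem:smooth} with
\[
\eta=\eps^2\sqrt d,\qquad\mathcal A=\{s:\ \sqrt p-(C_0+2)\sqrt d\le|s|\le\xi\}.
\]
The set $\mathcal A$ is symmetric and has length at most $C\sqrt d$. Hence $X=\int\varphi\,d\nu$ and $\tilde X=\int\varphi\,d\tilde\nu$, where
\[
\varphi(t)=\frac1\pi\int_{\mathcal A}\frac{\eta\,ds}{(t-s)^2+\eta^2}.
\]
By \eqref{eq:loc}, w.h.p.\ both measures are supported on $t\ge\sqrt p-(C_0+1)\sqrt d$. For such $t$ in $[0,\xi-\eps\sqrt d]$, the distance to the complement of $\mathcal A$ is at least $\eps\sqrt d$, so $1-\varphi(t)\le\eps$. For $t\ge\xi+\eps\sqrt d$, we have $\varphi(t)\le\min\{\eps,C\eta\sqrt d/(t-\xi)^2\}$. Thus, on the supports and outside $I_\eps$,
\[
|\varphi(t)-\mathbf 1(t\le\xi)|\le C\eps\,\psi(t),\qquad\psi(t)=\frac d{d+(t-\sqrt p)^2}.
\]
By Lemma~\ref{lem:prior}, w.h.p.\ $\int\psi\,d\nu\le\ell+\sum_{j\le r}\psi(\hat\lambda_j)\le Cb$, and likewise for $\tilde\nu$. Lemma~\ref{lem:cut} now gives, w.h.p.,
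\[
|X-\ell|+|\tilde X-\tilde\ell|\le C'\sqrt\eps\,b,
\]
with $C'$ independent of $\eps$.

Let $x_\eps$ be the median of $X$; then $x_\eps=O(b)$. Since $\eta\to\infty$ and $m/\eta^2\to0$, Lemma~\ref{lem:smooth} and Gaussian concentration give $X/x_\eps\to1$ and $\tilde X/X\to1$ in probability. So w.h.p.\ both $\ell$ and $\tilde\ell$ are within $2C'\sqrt\eps\,b$ of $x_\eps$. By uniform integrability of $\ell/b$, we also get $|\EE\ell-x_\eps|\le(2C'\sqrt\eps+o(1))b$. As $\EE\ell\asymp b$ and $\eps$ is arbitrary, the two limits in probability follow.

Finally, $\|P\hat u_{r+1}\|^2$ is at most $\ell$, and w.h.p.\ it is at most $\nu(I_\eps)\le C_*\sqrt\eps\,b$. Uniform integrability gives $\kappa=o(b)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

We keep the notation $d,p,P,\ell,\kappa$, and put $\check\ell=\frac12\|\check U\check U^\tran-P\|_{\rm F}^2$.

\begin{lemma}\label{lem:flow}
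For all $r<d_{\min}$, all $\Lambda$, every estimator and all $s,t>0$,
\[
\PP_\Lambda(\check\ell\le\ell-t)\le\frac{9\,\EE\ell}{t^2},\qquad
\PP_\Lambda(\check\ell\le\ell-t,\ \ell\le s)\le\kappa s\Big(\frac8t+\frac{64}{t^2}\Big).
\]
\end{lemma}

The proof uses the eigenvector moment flow of Bourgade and Yau \cite{bourgadeyau}, its antisymmetric version due to Benigni \cite{benigni}, and the comparison argument of Liggett \cite[Chapter~VIII]{liggett} for exclusion processes. The underlying diffusion was used for singular subspace perturbation bounds in \cite{laim}.

\begin{proof}
Let $M_0$ be the diagonal $d\times p$ signal, and let $P_0$ project onto the first $r$ coordinates. Under $\PP_\Lambda$ we have $\hat M=O(M_0+Z)O'^\tran$ and $P=OP_0O^\tran$, with independent Haar matrices $O,O'$. The law of $(P,\hat M)$ is continuous in $M_0$ in total variation, and $\ell$ and $\|P\hat u_{r+1}\|^2$ are bounded functions of this pair. So it suffices to prove both bounds when all $d_{\min}$ diagonal entries of $M_0$ are positive and strictly decreasing, with $P_0$ unchanged.

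\emph{Step 1: the diffusion.} Let $(Y_u)_{0\le u\le1}$ be a matrix Brownian motion started at $M_0$, and let $x_1\ge\dots\ge x_d$ be the eigenvalues of $Y_uY_u^\tran$. We recall the equations of Bru \cite{bru}. The largest $d_{\min}$ eigenvalues never collide, and they stay positive if $d>p$. There is an orthogonal matrix $\Theta_u$ of eigenvectors with $\Theta_0=I$ that solves the Stratonovich equation
\[
d\Theta=\Theta\circ dA,\qquad dA_{jk}=-dA_{kj}=\sqrt{w_{jk}}\,d\beta_{jk}\quad(j<k),\qquad w_{jk}=\frac{x_j+x_k}{(x_j-x_k)^2}.
\]
If $d>p$, the basis of the kernel is moved by parallel transport, which means $w_{jk}=0$ for $j,k>p$. In either case the equation follows from It\^o's formula: the martingale part of $\Theta^\tran d(YY^\tran)\Theta$ has uncorrelated entries on and above the diagonal, the $(j,k)$ entry has variance $(x_j+x_k)\,du$ for $j<k$, and $dA_{jk}$ is this entry divided by $x_k-x_j$. The eigenvalues are the unique strong solution of a system driven by the diagonal entries \cite{bru,gm}. Hence the $\beta_{jk}$ are independent Brownian motions, independent of the $\sigma$-field $\calF$ generated by the eigenvalue paths.

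Put $\Pi_u=\Theta_u^\tran P_0\Theta_u$. Given $\calF$, this process has generator $\frac12\sum_{j<k}w_{jk}\partial_{jk}^2$, where $\partial_{jk}$ differentiates along conjugation by rotations of the $(j,k)$ plane. Its conditional law is invariant under conjugation by diagonal sign matrices. So, given $\calF$, the entries of $\Pi$ above the diagonal are centered, mutually uncorrelated, and uncorrelated with the diagonal.

\emph{Step 2: monotonicity.} Let $f_j=\EE(\Pi_{jj}\mid\calF)$. Since $\frac12\partial_{jk}^2\Pi_{jj}=\Pi_{kk}-\Pi_{jj}$, we have $f_j'=\sum_{k\ne j}w_{jk}(f_k-f_j)$. By symmetry the $f_k$ with $k>p$ are all equal. For $i\le\min(p,d-1)$, the differences $\delta_i=f_i-f_{i+1}$ satisfy
\[
\delta_i'=-c_i\delta_i+\sum_{k<i}(w_{ik}-w_{i+1,k})(f_k-f_i)+\sum_{k>i+1}(w_{i+1,k}-w_{ik})(f_{i+1}-f_k)
\]
for some continuous functions $c_i$. For $y\ge0$, the function $x\mapsto(x+y)/(x-y)^2$ increases on $[0,y)$ and decreases on $(y,\infty)$. So the coefficients in both sums are nonnegative. The only exception is the last sum when $i=p$, and then $f_{i+1}-f_k=0$. The $\delta_i$ thus solve a linear system with nonnegative off-diagonal coefficients and nonnegative initial values. Hence at all times
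\begin{equation}\label{eq:mono}
f_1\ge f_2\ge\dots\ge f_d .
\end{equation}

\emph{Step 3: correlations.} For $j\ne k$, let $g_{jk}=\EE(\Pi_{jj}\Pi_{kk}-\Pi_{jk}^2\mid\calF)$. This minor is the quadratic form of $\wedge^2\Pi$ at $e_j\wedge e_k$. A rotation of the $(j,k)$ plane fixes that vector, and a rotation of the $(j,l)$ plane turns it towards $e_l\wedge e_k$. Therefore
\[
g_{jk}'=\sum_{l\ne j,k}\big[w_{jl}(g_{lk}-g_{jk})+w_{kl}(g_{jl}-g_{jk})\big].
\]
The products $f_jf_k$ have the same initial values, and solve the same system with the extra term $w_{jk}(f_j-f_k)^2\ge0$. Hence $g_{jk}\le f_jf_k$, that is, ${\rm Cov}(\Pi_{jj},\Pi_{kk}\mid\calF)\le\EE(\Pi_{jk}^2\mid\calF)$. From now on $u=1$, so that $\|\Pi-P_0\|_{\rm F}^2=2\ell$. For all weights $a_j\in[0,1]$ we obtain
\begin{equation}\label{eq:varb}
{\rm Var}\Big(\sum_ja_j\Pi_{jj}\ \Big|\ \calF\Big)\le\sum_j{\rm Var}(\Pi_{jj}\mid\calF)+\sum_{j\ne k}\EE(\Pi_{jk}^2\mid\calF)\le2\,\EE(\ell\mid\calF).
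\end{equation}

\emph{Step 4: comparison with an arbitrary estimator.} Realize $\hat M=OY_1O'^\tran$, and write a full SVD as $Y_1=\Theta_1\Sigma\Psi^\tran$. The pair $(O\Theta_1,O'\Psi)$ is Haar distributed and independent of the process $Y_u$. Together with $\Sigma$ it determines $\hat M$. Let $\mathcal H$ be generated by $\calF$, this pair and the randomization of the estimator. Then $\Pi$ has the same conditional law given $\mathcal H$ as given $\calF$. The projector $K=(O\Theta_1)^\tran\check U\check U^\tran(O\Theta_1)$ is $\mathcal H$-measurable, and
\[
\ell-\check\ell=\tr\Pi(K-P_0).
\]
We have $K_{jj}\in[0,1]$ and $\sum_jK_{jj}=r$, so \eqref{eq:mono} gives $\EE(\ell-\check\ell\mid\mathcal H)\le0$. By \eqref{eq:varb}, the diagonal terms of the trace have conditional variance at most $8\,\EE(\ell\mid\calF)$. Since $K_{jk}^2\le1/4$ for $j\ne k$, the off-diagonal terms have conditional variance at most $\sum_{j<k}\EE(\Pi_{jk}^2\mid\calF)\le\EE(\ell\mid\calF)$. Chebyshev's inequality gives the first bound.

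For the second, note that $\sum_{j,k\le r}\Pi_{jk}K_{jk}\le\tr\Pi P_0$. Hence
\[
\ell-\check\ell\le\sum_{k>r}K_{kk}\Pi_{kk}+2\sum_{k>r}\sum_{j<k}K_{jk}\Pi_{jk}.
\]
Put $v=\sum_{k>r}K_{kk}=\frac12\|\check U\check U^\tran-\hat U\hat U^\tran\|_{\rm F}^2$. By \eqref{eq:mono}, the first term on the right is nonnegative with conditional mean at most $f_{r+1}v$. Since $\Pi_{jk}^2\le\Pi_{kk}$ and $\sum_jK_{jk}^2=K_{kk}$, the second has conditional second moment at most $4f_{r+1}v$. If $\check\ell\le\ell\le s$, the triangle inequality gives $v\le4s$, and $\{v\le 4s\}\in\mathcal H$. Apply Markov's inequality to each term at level $t/2$ on this event, and use $\EE f_{r+1}=\kappa$.
\end{proof}

To prove the theorem, take $t=\eps\,\EE\ell/2$. Along subsequences with $\EE\ell\to\infty$, the first bound of Lemma~\ref{lem:flow} tends to zero. Along subsequences with $\EE\ell$ bounded, use the second bound with $s=2\,\EE\ell$. It tends to zero because $\kappa=o(\EE\ell)$ by \eqref{eq:goal}. Since $\ell/\EE\ell\to1$ in probability, in both cases $\PP_\Lambda(\check\ell\le(1-\eps)\EE\ell)\to0$. The same holds for the right subspace, and adding the two sides proves the first claim.

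For the second claim, let $(\check U,\check V)$ be the center of the ball. With $\PP_\Lambda$-probability at least $1-\alpha$ we have $\check\rho^2\ge\dist^2[(\check U,\check V),(U,V)]$, and the first claim applies. \qed

\subsection{Proof of Theorem~\ref{thm:var}}

By scaling and transposing, assume $\sigma=1$ and $d\le p$. We may assume $m\le d$, since otherwise the bound is trivial. By \eqref{eq:proj}, and because $Z''$ is a submatrix of $Y$,
\[
\|Z''\|_{\rm F}^2-r\|Z''\|^2\le nq\,\hat\sigma^2\le\|W'\|_{\rm F}^2 .
\]
The right side is a $\chi^2_{nq}$ variable. Since $\EE\|Z''\|^2\le(\sqrt d+\sqrt q)^2+1$, the left side has mean at least $nq-4r\sqrt{dp}$. Therefore
\[
\EE|\hat\sigma^2-1|\le\sqrt{\frac2{nq}}+\frac{4r\sqrt{dp}}{nq}\le\frac{Cr}{\sqrt{dp}} .
\]
There are $k=m(d+p+m)\le3mp$ simulated entries. Given $\hat M$, their two laws are $\mathcal N(0,\hat\sigma^2I_k)$ and $\mathcal N(0,I_k)$. These are within $C\sqrt k\,|\hat\sigma^2-1|$ in total variation, by Pinsker's inequality if $|\hat\sigma^2-1|\le1/2$ and trivially otherwise. Taking expectations gives $Cr\sqrt{m/d}$. The remaining claims concern events determined by the padded matrix and independent randomization, so they follow from Theorems~\ref{thm:cr} and~\ref{thm:radius}. \qed

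\end{document}
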